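# The Exact Logarithmic Factor in Bayesian Regret Bounds and the Optimality of Randomized GP-UCB

Claude

*Autonomous unpublished manuscript*

**Abstract.** Improved randomized GP-UCB (IRGP-UCB) has Bayesian cumulative regret $O(\sqrt{T\gamma_T})$ on finite domains. On continuous domains, its known guarantee loses a factor $\sqrt{\log T}$ and needs a growing confidence parameter. This study determines when these two costs are real and how large they are. For nondegenerate priors on $[0,1]^d$ with path smoothness $\nu\le 2$ and noise variance $\sigma^2$, we prove that the best possible asymptotic constant in front of $\sqrt{T\gamma_T\log T}$ is exactly $\sigma\sqrt{d(2/\nu-1)}$. The lower bound holds for every algorithm on one fixed stationary kernel, so the logarithm cannot be removed under the standard assumption. IRGP-UCB attains this constant when its confidence parameter grows as $d(1/\nu-1/2)\log t$. Any smaller coefficient costs a power of $T$, whose exponent we determine. At $\nu=2$, both the logarithm and the growth disappear.

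## 1 Introduction

Bayesian optimization (BO) maximizes an expensive black-box function by modeling it as a Gaussian process (GP). Its general-purpose guarantee on continuous domains is a regret bound of order $\sqrt{T\gamma_T\log T}$, where $\gamma_T$ is the maximum information gain (MIG) [Srinivas et al., 2010]. The logarithm comes from the confidence parameter of GP-UCB, which grows with the iteration and is widely regarded as too large.

Takeno et al. [2023] drew this parameter from a shifted exponential distribution. On finite domains, their algorithm IRGP-UCB attains Bayesian cumulative regret (BCR) $O(\sqrt{T\gamma_T})$ with a constant shift. On continuous domains, their proof needs a shift $s_t\approx4d\log t$, and the logarithm returns. They asked whether this bound can be tightened, and they used a constant shift in their experiments.

This study answers both the question about the bound and the question about the shift. The answers depend on the dimension $d$ and the path smoothness $\nu\in(0,2]$ through one number,
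$$\kappa:=d\left(\frac1\nu-\frac12\right).$$

| | Takeno et al. ($\nu=1$) | This study, $\nu<2$ | This study, $\nu=2$ |
|---|---|---|---|
| BCR of IRGP-UCB | $O(\sqrt{T\gamma_T\log T})$ | $(\sigma\sqrt{2\kappa}+o(1))\sqrt{T\gamma_T\log T}$ | $O(\sqrt{T\gamma_T})$ |
| Lower bound for all algorithms | – | same, including the constant | – |
| Shift $s_t$ | $\approx4d\log t$ | $\approx\kappa\log t$, and no less | any constant |

*Table 1: Summary for continuous domains. Lower bounds hold for a fixed kernel at infinitely many horizons.*

We make the following contributions.

- We construct a stationary kernel satisfying the assumptions of Takeno et al. [2023] on which no algorithm has BCR $o(\sqrt{T\gamma_T\log T})$. This answers their question negatively.
- We identify the exact constant for every $d$ and $\nu$, and show that IRGP-UCB attains it. Its shift depends only on $d$, $\nu$ and $t$.
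- We determine the worst-case regret exponent of IRGP-UCB when its shift is $c\log t$ with $c<\kappa$.
- We show that a time-independent confidence parameter gives $O(\sqrt{T\gamma_T})$ when the paths have Lipschitz gradients.

### 1.1 Related Work

Berk et al. [2020] proposed randomizing the confidence parameter of GP-UCB. Takeno et al. [2025] extended the analysis of IRGP-UCB to nonstationary kernels, keeping the logarithm on continuous domains.

Another line of work sharpens the bounds for particular kernels. Scarlett [2018] proved an $\Omega(\sqrt T)$ lower bound and a nearly matching upper bound in one dimension. Iwazaki [2025] and Takeno and Iwazaki [2026] obtained high-probability $\tilde O(\sqrt T)$ bounds for squared exponential (SE) and smooth Matérn kernels. Zheng [2026] obtained such bounds in expectation. He also showed that, for Matérn kernels, confidence bands valid for all designs need a logarithmic parameter. That is a statement about coverage rather than regret. We do not improve these kernel-specific rates. Our subject is the general bound, for which we know no earlier matching Bayesian lower bound on a continuous domain.

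In the frequentist setting, Ma and Scarlett [2026] proved a general lower bound of order $\sqrt{T\gamma_T}$ up to logarithms. Xu [2026] separated GP-UCB from the minimax rate along a sequence of horizons for one fixed kernel. Our lower bounds have this same form.

Two steps of our upper bound have close precedents. Lemma A.1 counts near-optimal cells. Zheng [2026] proved such a count for smooth kernels, Ota [2026] bounded the diameter of near-optimal sets, and our proof adapts the monotonicity argument of Minty [1962]. Inequality (3) compares the uncertainty of a plausible point with that of a randomized query, a device used by Agrawal and Goyal [2013] and Vaswani et al. [2020].

## 2 Background

### 2.1 Bayesian Optimization

Let $\mathcal X=[0,1]^d$, let $f\sim\mathcal{GP}(0,k)$ with $k(x,x)\le1$, and write $f^*=\max f$. At iteration $t$ an algorithm selects $x_t$ and observes $y_t=f(x_t)+\epsilon_t$, with independent noise $\epsilon_t\sim\mathcal N(0,\sigma^2)$ and $\sigma>0$. Given the earlier data $\mathcal D_{t-1}$, the posterior is a GP with mean $\mu_{t-1}$ and standard deviation $\sigma_{t-1}$. We write $\mathbb E_t$ and $\Pr_t$ for conditioning on $\mathcal D_{t-1}$.

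### 2.2 Preliminaries for Regret Analysis

For $\nu\le1$, let $[f]_\nu$ be the $\nu$-Hölder constant of $f$. For $1<\nu\le2$, let it be the $(\nu-1)$-Hölder constant of $\nabla f$.

**Assumption 2.1.**

(a) Almost surely, $[f]_\nu<\infty$.

(b) For some $c_0>0$, we have $\mathbb E(f(x)-f(x'))^2\ge c_0^2\|x-x'\|^2$ whenever $\|x-x'\|\le c_0$.

Let $\mathcal K_\nu$ be the class of these kernels. Condition (b) holds for every stationary kernel whose spectral measure is not supported on a proper linear subspace. Thus SE kernels, and Matérn kernels of order above two, belong to $\mathcal K_2$.

The standard assumption, used by Takeno et al. [2023], is
$$\Pr\Big(\sup_x|\partial_jf(x)|>L\Big)\le a\,e^{-(L/b)^2}\qquad(L>0,\ j\le d).\tag{1}$$
It implies (a) with $\nu=1$. Conversely, Fernique's theorem gives (1) whenever the paths are $C^1$. This covers every kernel that we construct with $\nu\ge1$.

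**Definition 2.1 (MIG).** $\gamma_T:=\max_{x_1,\dots,x_T}\frac12\log\det(I+\sigma^{-2}K)$, where $K_{ij}=k(x_i,x_j)$.

### 2.3 Bayesian Regret Analysis

Define
$$r_t:=\mathbb E[f^*-f(x_t)],\qquad \mathrm{BCR}_T:=\sum_{t\le T}r_t,\qquad \mathrm{OPT}_T:=\inf\mathrm{BCR}_T .$$
The infimum is over all algorithms, which may be randomized and may know $k$, $\sigma$ and $T$. Constants $C$ may change between lines and never depend on $t$, $T$ or the data.

## 3 Algorithm

IRGP-UCB [Takeno et al., 2023] takes shifts $s_t\ge0$ and a rate $\lambda>0$. Iteration $t$ has two steps.

1. Draw $\zeta_t=s_t+Z_t$, where $Z_t\sim\mathrm{Exp}(\lambda)$ is independent of everything else.
2. Query a maximizer $x_t$ of $V_t(x):=\mu_{t-1}(x)+\zeta_t^{1/2}\sigma_{t-1}(x)$.

We leave the algorithm unchanged and study the choice of its parameters.

## 4 Regret Analysis

We first give upper bounds, then lower bounds for all algorithms, and finally the cost of a smaller shift.

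### 4.1 Regret Bounds for IRGP-UCB

Put $v_t^2:=\mathbb E\,\sigma_{t-1}^2(x_t)$. Since $\mathbb Ef(x_t)=\mathbb E\mu_{t-1}(x_t)$, Cauchy–Schwarz gives
$$r_t\le\mathbb E[f^*-V_t(x_t)]+\sqrt{s_t+1/\lambda}\;v_t.\tag{2}$$
Takeno et al. control the first term by discretizing all of $\mathcal X$. Our key lemma pays only for the nearly optimal region.

**Lemma 4.1.** Let $k\in\mathcal K_\nu$, $\lambda\le1/2$ and $\varepsilon\in(0,1)$. There is a constant $C$ such that, for all $t$, all $s_t\ge0$ and all $\rho\in(0,1]$,
$$\mathbb E[f^*-V_t(x_t)]\le\varepsilon r_t+C\rho+v_t\Big(1+e^{C\sqrt{\log(e/\rho)}}\big(\rho^{-\kappa}e^{-s_t/2}\big)^{\lambda}\Big).$$
If $\nu=2$ and $\lambda<1/2$, the right side can be replaced by $\varepsilon r_t+Cv_t$.

The proof is in Appendix A.

**Theorem 4.1 (BCR bound for IRGP-UCB).** Let $k\in\mathcal K_\nu$.

(i) If $\nu<2$, $\lambda\le1/2$ and $s_t=\kappa\log t+(\log t)^{2/3}$, then
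$$\mathrm{BCR}_T\le\big(\sigma\sqrt{2\kappa}+o(1)\big)\sqrt{T\gamma_T\log T}.$$

(ii) If $\nu=2$, $\lambda<1/2$ and $s_t$ is any nonnegative constant, then $\mathrm{BCR}_T=O(\sqrt{T\gamma_T})$.

The proof is in Appendix B. Neither schedule involves the unknown constants $a,b$ of (1).

### 4.2 Lower Bounds for All Algorithms

The next lemma limits what adaptive measurements can learn about many nearly orthogonal directions in a low-dimensional space.

**Lemma 4.2.** Let $\xi$ be a standard Gaussian vector. An adaptive, possibly randomized rule selects unit vectors $\phi_1,\dots,\phi_T$ and observes $\alpha\,\xi^\top\phi_t+\epsilon_t$. Let $\hat\xi_t$ be the posterior mean after $t$ observations, and put $\tau=T\alpha^2/\sigma^2$.

Let $\Phi$ be a finite list of unit vectors split into $J$ classes, with $|\phi^\top\phi'|\le\varrho$ for distinct members of a class. If $\delta\ge\alpha^2/\sigma^2$ and $\delta^2\ge2\tau\varrho^2$, then
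$$\mathbb E\max_{\phi\in\Phi}\hat\xi_T^\top\phi\le2\sqrt{\delta\log|\Phi|}+\sqrt{2\log(1+2J\tau/\delta^2)}.$$

*Proof.* Let $I-P_t$ be the posterior covariance. The matrices $P_t$ increase, and they satisfy $0\preceq P_t\preceq I$ and $P_t\preceq(\alpha/\sigma)^2\sum_{i\le t}\phi_i\phi_i^\top$. Hence $\|P_T\|_F^2\le\operatorname{tr}P_T\le\tau$.

Call $\phi$ *resolved* once $\phi^\top P_t\phi\ge\delta$. Suppose that $n$ members of one class are resolved by time $T$, and let $A$ be the average of their matrices $\phi\phi^\top$. Then
$$\delta^2\le(\operatorname{tr}P_TA)^2\le\tau\|A\|_F^2\le\tau(1/n+\varrho^2),$$
so $n\le2\tau/\delta^2$. Thus at most $2J\tau/\delta^2$ vectors are ever resolved.

The martingale $\hat\xi_t^\top\phi$ has conditionally Gaussian increments, with variances $\phi^\top(P_t-P_{t-1})\phi\le\alpha^2/\sigma^2\le\delta$. Stop it when $\phi$ is resolved, or at $T$. Its accumulated variance is at most $2\delta$, so the stopped value is sub-Gaussian with variance proxy $2\delta$. The expected maximum of the stopped values is therefore at most $2\sqrt{\delta\log|\Phi|}$.

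Number the resolved vectors in order of resolution. Let $Y_i$ be the change of the $i$-th one's martingale after its resolution, with $Y_i=0$ if there is no such vector. Its identity is known when it is resolved, and its remaining variance is at most one. So $Y_i$ is sub-Gaussian with proxy one, and $\mathbb E\max(0,Y_1,Y_2,\dots)\le\sqrt{2\log(1+2J\tau/\delta^2)}$. Adding the two bounds proves the claim. ∎

We place such problems inside the nearly optimal region of a smooth function, at a sequence of finer and finer scales.

**Theorem 4.2 (Matching lower bound).** For every $d\ge1$, $\nu\in(0,2)$ and $\sigma>0$, there is a stationary $k\in\mathcal K_\nu$ with $k(x,x)=1$ and $\gamma_T=O(\log^5T)$ such that
$$\limsup_{T\to\infty}\frac{\mathrm{OPT}_T}{\sqrt{T\gamma_T\log T}}\ge\sigma\sqrt{2\kappa}.$$

Together, Theorems 4.1 and 4.2 give our main result.

**Corollary 4.1 (Exact constant).** For every $\nu\in(0,2]$,
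$$\max_{k\in\mathcal K_\nu}\ \limsup_{T\to\infty}\frac{\mathrm{OPT}_T}{\sqrt{T\gamma_T\log T}}=\sigma\sqrt{d\left(\frac2\nu-1\right)}.$$
A stationary kernel attains the maximum, and IRGP-UCB achieves at most this value on every $k\in\mathcal K_\nu$.

For $\nu=1$ the constant is $\sigma\sqrt d$, and the extremal kernel satisfies (1). The continuous-domain bound of Takeno et al. [2023] is therefore optimal in order.

One might hope to absorb the logarithm when $\gamma_T$ is replaced by a polynomial upper bound. This also fails.

**Theorem 4.3 (Polynomial MIG).** Let $d=1$, $\nu<2$ and $0<a<\kappa/(\kappa+4)$. There is a stationary $k\in\mathcal K_\nu$ with $\gamma_T=O(T^a)$ and $\limsup_T\mathrm{OPT}_T/\sqrt{T^{1+a}\log T}>0$.

Its building block also gives a finite-domain bound.

**Corollary 4.2 (Finite domain).** Let $p$ be a sufficiently large prime, $m\ge1$, $n=2m(p+1)$ and $T\ge(1+\sigma^2)n$. On a domain of $N=(p^2+p+1)^m$ points, there is a kernel of rank at most $n$ with $\gamma_T\le n$ and
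$$\mathrm{OPT}_T\ge10^{-3}\sigma\sqrt{nT\log N}.$$

This is an $n$-dimensional linear bandit with a fixed set of $N$ actions. The related lower bound of Li et al. [2019] uses action sets that change over time. Appendix C proves Theorems 4.2 and 4.3 and Corollary 4.2.

### 4.3 Necessity of an Increasing Confidence Parameter

**Theorem 4.4 (Cost of a smaller shift).** Let $\nu<2$ and $s_t=s+c\log t$, with $s\ge0$ and $0\le c<\kappa$. Put
$$u_0:=\frac{1+\lambda c}{2(1+\lambda\kappa)}<\frac12 .$$

(i) If $\lambda\le1/2$, then $\mathrm{BCR}_T\le T^{1-u_0+o(1)}\sqrt{\gamma_T}$ for every $k\in\mathcal K_\nu$.

(ii) For every $\lambda>0$ and $u>u_0$, there is a $k\in\mathcal K_\nu$ with $\gamma_T=O(\log^5T)$ on which $\mathrm{BCR}_T\ge T^{1-u}$ for infinitely many $T$.

Part (i) is proved in Appendix B and part (ii) in Appendix D. The kernel in (ii) is not stationary.

Thus $\kappa$ is a sharp threshold for the growth of the confidence parameter. For example, take a constant shift and $\lambda=1/2$, as in the experiments of Takeno et al. [2023]. Under (1) and with polylogarithmic MIG, the regret exponent can be arbitrarily close to $(d+2)/(d+4)$.

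## 5 Conclusion

This study found the exact logarithmic factor in the information-gain bound for Bayesian regret on continuous domains. Below smoothness two, no algorithm avoids it. IRGP-UCB attains the optimal constant with a shift of $\kappa\log t$ to first order, and any smaller coefficient loses a power of $T$. At smoothness two, a time-independent confidence parameter removes the logarithm.

Our lower bounds use specially constructed kernels and hold along sequences of horizons. This rules out better general bounds, but it does not say that SE or Matérn kernels are hard. We leave open whether Theorem 4.4(ii) holds for a stationary kernel, and whether Theorem 4.1(ii) extends to $\lambda=1/2$.

## References

- R. Adler and J. Taylor. *Random Fields and Geometry*. Springer, 2007.
- S. Agrawal and N. Goyal. Thompson sampling for contextual bandits with linear payoffs. ICML, 2013.
- J. Berk, S. Gupta, S. Rana, and S. Venkatesh. Randomised Gaussian process upper confidence bound for Bayesian optimisation. IJCAI, 2020.
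- V. Bogachev. *Gaussian Measures*. AMS, 1998.
- S. Iwazaki. Improved regret bounds for Gaussian process upper confidence bound in Bayesian optimization. NeurIPS, 2025.
- Y. Li, Y. Wang, and Y. Zhou. Nearly minimax-optimal regret for linearly parameterized bandits. COLT, 2019.
- C. Ma and J. Scarlett. A general $\tilde\Omega(\sqrt{T\gamma_T})$ lower bound for kernel bandits. arXiv:2610.11082, 2026.
- G. Minty. Monotone (nonlinear) operators in Hilbert space. *Duke Math. J.* 29, 1962.
- H. Ota. Sharp bounds for near-maximizers of Gaussian processes. arXiv:2611.16233, 2026.
- J. Scarlett. Tight regret bounds for Bayesian optimization in one dimension. ICML, 2018.
- J. Singer. A theorem in finite projective geometry and some applications to number theory. *Trans. AMS* 43, 1938.
- N. Srinivas, A. Krause, S. Kakade, and M. Seeger. Gaussian process optimization in the bandit setting: No regret and experimental design. ICML, 2010.
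- S. Takeno, Y. Inatsu, and M. Karasuyama. Randomized Gaussian process upper confidence bound with tighter Bayesian regret bounds. ICML, 2023.
- S. Takeno, Y. Inatsu, and M. Karasuyama. Regret analysis for randomized Gaussian process upper confidence bound. *JAIR*, 2025. arXiv:2409.00979.
- S. Takeno and S. Iwazaki. On regret bounds of Thompson sampling for Bayesian optimization. arXiv:2603.09276, 2026.
- S. Vaswani, A. Mehrabian, A. Durand, and B. Kveton. Old dog learns new tricks: Randomized UCB for bandit problems. AISTATS, 2020.
- Y. Xu. Bellman-sufficient information complexity. arXiv:2606.11171, 2026.
- Y. Zheng. Posterior-width UCB: Nearly tight Bayesian cumulative regret bound via sharp exploration coefficients. arXiv:2612.11358, 2026.

## Appendix A. Proof of Lemma 4.1

The standard facts (F1)–(F6) used below are stated in Appendix E.

### A.1 Counting Nearly Optimal Cubes

For $\Delta>0$, divide $\mathcal X$ into $\lceil\Delta^{-1/\nu}\rceil^d$ equal closed cubes, called *$\Delta$-cubes*.

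**Lemma A.1.** Let $k\in\mathcal K_\nu$ and $K\ge1$. The expected number of $\Delta$-cubes containing a point with $f^*-f(x)\le K\Delta$ is at most $C_K\max(1,\Delta^{-\kappa})$.

*Proof.* Assume $\Delta<1$, since otherwise there is one cube. Let $d_k(x,x')^2=\mathbb E(f(x)-f(x'))^2$. The paths are $\min(\nu,1)$-Hölder, so (F1) gives $d_k(x,x')^2\le C\|x-x'\|^\nu$.

For a cube with center $c$, let $I_c(g)$ indicate that the cube contains a $K\Delta$-maximizer of $g$. By (F2),
$$\mathbb E\sum_cI_c(f)\le\mathbb E\Big[e^{f^*}\sum_cI_c\big(f-k(c,\cdot)\big)\Big].$$
Suppose that two centers $c,c'$ contribute to the last sum, with witnesses $x,x'$. Compare $x$ with $x'$ under $f-k(c,\cdot)$, and $x'$ with $x$ under $f-k(c',\cdot)$. Adding the two inequalities gives
$$\operatorname{Cov}\big(f(c)-f(c'),\,f(x)-f(x')\big)\le2K\Delta,$$
where the covariance is that of the prior at these four points.

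Since $d_k(x,c)$ and $d_k(x',c')$ are at most $C\sqrt\Delta$, we get $d_k(c,c')^2\le2K\Delta+C\sqrt\Delta\,d_k(c,c')$. Hence $d_k(c,c')\le C_K\sqrt\Delta$.

Cover $\mathcal X$ by finitely many sets of diameter at most $c_0$. By Assumption 2.1(b), the contributing centers in each set lie within $C_K\sqrt\Delta$ of each other. So there are at most $C_K(\Delta^{1/2}/\Delta^{1/\nu})^d=C_K\Delta^{-\kappa}$ of them. Finally, $\mathbb Ee^{f^*}<\infty$ by (F1). ∎

### A.2 Proof of the Lemma

Condition on $\mathcal D_{t-1}$. Write $\mu=\mu_{t-1}$, $\varsigma=\sigma_{t-1}$, $s=s_t$ and $g=f-\mu$. Define
$$M(b)=\max_x\{\mu(x)+b\varsigma(x)\},\qquad r=\mathbb E_tf^*-M(0),\qquad\bar\varsigma^2=\mathbb E_t\,\varsigma(x_t)^2 .$$
Then $r\ge0$, $\mathbb Er\le r_t$ and $\mathbb E\bar\varsigma^2=v_t^2$. Set
$$U=M(\sqrt s)+\varepsilon r+\bar\varsigma+\rho,\qquad w(x)=U-\mu(x),\qquad z(x)=w(x)/\varsigma(x)\ge\sqrt s .$$
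Because $V_t(x_t)\ge M(\sqrt s)$,
$$\mathbb E[f^*-V_t(x_t)]\le\varepsilon r_t+v_t+\rho+\mathbb E(f^*-U)_+ .$$
It remains to bound the last term.

**Step 1: uncertain points have large scores.** Fix $x$ with $z=z(x)<\infty$. Then $M(z+1)\ge U+\varsigma(x)\ge M(0)+\varsigma(x)$. If $B=\zeta_t^{1/2}\ge z+1$, convexity of $M$ gives
$$\varsigma(x_t)\ge\frac{M(B)-M(0)}B\ge\frac{M(z+1)-M(0)}{z+1}\ge\frac{\varsigma(x)}{z+1}.$$
This event has probability $e^{-\lambda((z+1)^2-s)}$. Therefore
$$\varsigma(x)\le(z+1)\,\bar\varsigma\,e^{\lambda((z+1)^2-s)/2}.\tag{3}$$
If $z\le1$, then (3) gives $\varsigma(x)\le6\bar\varsigma\le6w(x)$. So $z(x)\ge1/6$ everywhere.

**Step 2: shells.** For $\Delta\in2^{\mathbb Z}$, let $S_\Delta=\{x:\Delta/2<w(x)\le\Delta\}$. This set is empty unless $\Delta\ge\rho$. Put $z_\Delta=\inf_{S_\Delta}z$. Shells with $z_\Delta=\infty$ contribute nothing to $(f^*-U)_+$, and we discard them. From $\varsigma\le1$, $w=z\varsigma$ and (3),
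$$\Delta\le2z_\Delta,\qquad\Delta\le C\bar\varsigma\,e^{\lambda(z_\Delta^2-s)/2+Cz_\Delta}.\tag{4}$$

Let $n_\Delta$ count the $\Delta$-cubes meeting $S_\Delta$. Every $x\in S_\Delta$ satisfies
$$\mathbb E_t[f^*-f(x)]=r+M(0)-\mu(x)\le\Delta/\varepsilon.$$
By Markov's inequality, $x$ is a $2\Delta/\varepsilon$-maximizer with conditional probability at least $1/2$. Lemma A.1 then gives
$$\mathbb En_\Delta\le C\rho^{-\kappa}.\tag{5}$$

**Step 3: one shell.** Write $z=z_\Delta$. Divide each of the $n_\Delta$ cubes into $\lceil(1+z)^{1/\nu}\rceil^d$ equal subcubes. On a subcube $Q$, the process $g$ differs from its Taylor polynomial by at most $C[g]_\nu\Delta/z$. Here the polynomial has degree zero if $\nu\le1$, and degree one otherwise.

Given the data, the prior is the law of $g$ plus an independent centered process. Jensen's inequality and (F1) thus give $\mathbb E_t[g]_\nu^2\le\mathbb E[f]_\nu^2<\infty$.

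On $Q\cap S_\Delta$ we have $\varsigma\le\Delta/z$, so the Taylor polynomial has standard deviation at most $C\Delta/z$ there. It is a linear function of at most $d+1$ standard Gaussians. Hence $Y_Q:=\sup_{Q\cap S_\Delta}g/w$ satisfies $\mathbb E_tY_Q\le C/z$.

The pointwise variances of $g/w$ on the shell are at most $z^{-2}$. So (F3) gives, for $y\ge0$,
$$\Pr{}_t(Y_Q>1+y)\le e^{-(z+zy-C)_+^2/2}\le e^{-z^2/2+Cz}\,e^{-z^2y^2/2+Czy}.$$
Fix $\theta\in(0,1)$. Integrating, and using $z\ge1/6$, gives $\mathbb E_t(Y_Q-1)_+^{1/\theta}\le Ce^{-z^2/2+Cz}$.

On $Q\cap S_\Delta$ we have $(f-U)_+\le\Delta(Y_Q-1)_+$. Bound the maximum over subcubes by the $\ell^{1/\theta}$ norm and apply Jensen's inequality. Absorbing powers of $1+z$ into $e^{Cz}$, we obtain
$$O_\Delta:=\mathbb E_t\sup_{S_\Delta}(f-U)_+\le C\Delta\,n_\Delta^\theta\,e^{-\theta z_\Delta^2/2+Cz_\Delta}.\tag{6}$$
Also, $\mathbb E(f^*-U)_+\le\sum_\Delta\mathbb EO_\Delta$.

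**Step 4: summation for $\lambda\le1/2$.** Take $\theta=\lambda$, put $L=\log(e/\rho)$, and let $A$ be a large constant.

If $z_\Delta>A\sqrt L$, then (6) and $z_\Delta\ge\Delta/2$ give
$$O_\Delta\le C\Delta\,n_\Delta^\lambda\,e^{-\lambda A^2L/6}\,e^{-\lambda\Delta^2/24}.$$
By (5), these terms have total expectation at most $C\rho$ when $A$ is large enough.

If $z_\Delta\le A\sqrt L$, then $\rho\le\Delta\le2A\sqrt L$, which leaves $O(L)$ possible values of $\Delta$. For each, (4) and (6) give
$$O_\Delta\le C\bar\varsigma\,n_\Delta^\lambda\,e^{-\lambda s/2+C\sqrt L}.$$
Since $2\lambda\le1$, we have $\mathbb E[\bar\varsigma n_\Delta^\lambda]\le v_t(\mathbb En_\Delta)^\lambda$. With (5), this proves the first claim.

**Step 5: summation for $\nu=2$ and $\lambda<1/2$.** Choose $1<p<2/(1+2\lambda)$ and $\theta=1-p/2$, so that $p\lambda<\theta$. Then (4) and (6) give
$$O_\Delta\le C\Delta\,n_\Delta^\theta\min\{1,(\bar\varsigma/\Delta)^p\}.$$
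Here $\kappa=0$, so $\mathbb En_\Delta\le C$. Hölder's inequality gives $\mathbb EO_\Delta\le C\Delta\min\{1,(v_t/\Delta)^p\}$. Since $p>1$, the sum over $\Delta\in2^{\mathbb Z}$ is at most $Cv_t$. Letting $\rho\to0$ proves the second claim. ∎

## Appendix B. Proofs of Theorems 4.1 and 4.4(i)

We first show that
$$\sum_{t\le T}v_t\le\sqrt{T\big(2(1+\varepsilon)\sigma^2\gamma_T+C_\varepsilon\big)}.\tag{7}$$
Partition $\mathcal X$ into finitely many sets of squared $d_k$-diameter at most $\varepsilon\sigma^2/2$. After $n$ queries in a set, predicting by their average shows that the posterior variance there is at most $\varepsilon\sigma^2/2+\sigma^2/n$. So at most $C_\varepsilon$ iterations have $\sigma_{t-1}^2(x_t)>\varepsilon\sigma^2$.

In all other iterations,
$$\sigma_{t-1}^2(x_t)\le(1+\varepsilon)\sigma^2\log\big(1+\sigma_{t-1}^2(x_t)/\sigma^2\big).$$
These logarithms sum to at most $2\gamma_T$ [Srinivas et al., 2010, Lemma 5.3]. Cauchy–Schwarz gives (7).

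For Theorem 4.1(i), take $\rho=t^{-1/2}$ in Lemma 4.1. The coefficient of $v_t$ is at most $1+\exp\big(C\sqrt{\log(et)}-\lambda(\log t)^{2/3}/2\big)$, which is bounded. By (2),
$$(1-\varepsilon)\,\mathrm{BCR}_T\le C\sqrt T+\big(\sqrt{s_T+1/\lambda}+C\big)\sum_{t\le T}v_t.$$
Repeating one query of positive prior variance shows that $\gamma_T\to\infty$. Apply (7), let $T\to\infty$, and then let $\varepsilon\to0$.

For Theorem 4.1(ii), the second claim of Lemma 4.1 gives the same display with a constant shift.

For Theorem 4.4(i), take $\rho=t^{-u_0}$ and $\varepsilon=1/2$. Since $\lambda(\kappa u_0-c/2)=1/2-u_0$, the coefficient of $v_t$ is at most $T^{1/2-u_0+o(1)}$ for $t\le T$. Now sum (2) and apply (7). ∎

## Appendix C. Proofs of the Lower Bounds for All Algorithms

### C.1 Construction

A *block* consists of an integer $q\ge3$, frequencies $\omega_1,\dots,\omega_D\in\{0,\dots,q-1\}^d$, an amplitude $\alpha\in(0,1)$ and a horizon $T$. Put
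$$\ell=\log q,\qquad R=\lceil\ell/\sqrt\alpha\rceil,\qquad\tau=T\alpha^2/\sigma^2,$$
$$G(x)=\xi^\top\phi(x),\qquad\phi(x)=D^{-1/2}\big(\cos2\pi\omega_j^\top x,\ \sin2\pi\omega_j^\top x\big)_{j\le D},$$
where $\xi\sim\mathcal N(0,I_{2D})$. The field $G$ is stationary, is 1-periodic in each coordinate, and has unit variance. Let $\varrho$ be the largest absolute correlation of $G$ between distinct points of the grid $\Lambda=q^{-1}\mathbb Z^d/\mathbb Z^d$.

We use families of blocks for which, as $q\to\infty$,
$$\varrho\to0,\qquad q\,\alpha^{\kappa/d}\le e^{-\sqrt\ell}.\tag{8}$$
By (F4), any $\Lambda'\subset\Lambda$ with $|\Lambda'|\ge q^d/4$ satisfies
$$\mathbb E\max_{\Lambda'}G\ge(1-o(1))\sqrt{2d\ell}.\tag{9}$$

For a random function $g$, write $|||g|||^2=\mathbb E(\|g\|_\infty+[g]_\nu)^2$. By (F5), $\|G\|_\infty$ is at most twice the maximum of $|G|$ on a grid of $(Cq)^d$ points. Hence $\mathbb E\|G\|_\infty^2\le C\ell$. Interpolating the derivative bounds from (F5) gives $[G]_\nu\le Cq^\nu\|G\|_\infty$. Therefore
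$$|||\alpha G(R\,\cdot)|||\le C\alpha(Rq)^\nu\sqrt\ell\le C\big(q\alpha^{\kappa/d}\big)^\nu\ell^{\nu+1/2}\to0.\tag{10}$$

Let $f^{(0)}$ have kernel $\frac1{2d}\sum_i\cos2\pi(x_i-x_i')$. Using independent blocks, define
$$f^{(n)}=f^{(n-1)}+\alpha_nG_n(R_n\,\cdot).$$
By (10), we can choose $q_n$ successively so large that $\ell_n\ge2\ell_{n-1}$, $T_n\ge2T_{n-1}$ and
$$|||f^{(n)}-f^{(n-1)}|||\le2^{-n-1}\min\big(\{1\}\cup\{\alpha_j/\ell_j^2:j<n\}\big).$$
The limit $f$ then exists almost surely in the Hölder norm, and
$$|||f-f^{(n)}|||\le\alpha_n/\ell_n^2.\tag{11}$$

The process $f$ is stationary. It satisfies Assumption 2.1(b) because its independent summand $f^{(0)}$ does. If $\nu\ge1$, the smooth partial sums converge in $C^1$.

Finally, add an independent Gaussian constant to $f^{(0)}$, and hence to every $f^{(n)}$, so that $k(x,x)=1$. This changes no derivative or optimality gap, and it raises ranks by one.

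At stage $n$ we write $F=f^{(n-1)}$ and drop the index. Each $o(\cdot)$ below refers to $q\to\infty$ with the earlier blocks fixed. It is uniform over all later blocks satisfying (11). We also take $q_n$ so large that these relative errors are below $1/n$.

**Lemma C.1.** If $\alpha^2/\sigma^2\le\delta\le1$ and $\delta^2\ge2\tau\varrho^2$, then
$$\mathrm{OPT}_T\ge T\alpha\Big(\sqrt{2d\ell}-2\sqrt{\delta d\ell}-\sqrt{2\log(1+2\tau/\delta^2)}-o(\sqrt\ell)\Big).$$

*Proof.* The function $F$ is smooth and periodic, so its gradient vanishes at a maximizer. On the cube of side $1/R$ centered there, taken modulo $\mathbb Z^d$, we have $F\ge\max F-d\|\nabla^2F\|_\infty R^{-2}$. This cube contains a full period of $G(R\,\cdot)$. Since $R^{-2}\le\alpha/\ell^2$, (9) and (11) give
$$\mathbb Ef^*\ge\mathbb E\max F+(1-o(1))\,\alpha\sqrt{2d\ell}.$$

For any algorithm, (11) also gives
$$\mathbb Ef(x_t)\le\mathbb E\max F+\alpha\,\mathbb EG(Rx_t)+o(\alpha).$$
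Reveal all summands other than $G$ to the algorithm. They are independent of $\xi$, so Lemma 4.2 applies with $\phi_t=\phi(Rx_t)$.

Let $\Phi$ consist of the vectors $\phi(x)$ on the periodic grid of mesh $1/(q\lceil\ell\rceil)$. This grid is a union of $J=\lceil\ell\rceil^d$ translates of $\Lambda$. By (F5), rounding to it changes $G$ by at most $C\|G\|_\infty/\ell$. Hence, for $t\le T$,
$$\mathbb EG(Rx_t)\le\mathbb E\max_{\phi\in\Phi}\hat\xi_T^\top\phi+o(1).$$
Apply Lemma 4.2, noting that $\log J=o(\ell)$. ∎

### C.2 Proof of Theorem 4.2

Let $D=\lceil\ell^4\rceil$. For independent uniform frequencies, each correlation between distinct grid points is an average of $D$ independent centered variables in $[-1,1]$. Hoeffding's inequality and a union bound over the $q^d-1$ nonzero lags give a choice with $\varrho^2\le4d\ell/D$. Fix this choice, and set
$$\alpha=\big(qe^{\sqrt\ell}\big)^{-d/\kappa},\qquad T=\lfloor\sigma^2\ell^2/\alpha^2\rfloor,\qquad\delta=\ell^{-1/4}.$$
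Then (8) holds, $\tau\sim\ell^2$ and $2d\ell\sim\kappa\log T$. Lemma C.1 applies for large $q$ and gives
$$\mathrm{OPT}_T\ge(1-o(1))\,T\alpha\sqrt{\kappa\log T}.$$

We bound $\gamma_T$ by (F6). The finite-rank process $F$ contributes $O(\ell)$. The current block contributes at most $\tau/2$. By (11), the later blocks contribute $o(1)$. Thus $\gamma_T\le(1+o(1))T\alpha^2/(2\sigma^2)$, that is,
$$T\alpha\ge(1-o(1))\,\sigma\sqrt{2T\gamma_T}.$$
This proves the lower bound along the horizons $T_n$.

Now consider an arbitrary horizon $T$. Blocks with $\alpha_n\le1/T$ contribute at most $\sum_n\alpha_n/(2\sigma^2)=O(1)$ to $\gamma_T$. The others have $\ell_n=O(\log T)$, so their total rank is $O(\log^4T)$. Hence $\gamma_T=O(\log^5T)$. ∎

### C.3 Proofs of Theorem 4.3 and Corollary 4.2

Let $p$ be prime, $q=p^2+p+1$ and $D=p+1$. Singer [1938] showed that there are $D$ residues modulo $q$ among which each nonzero residue occurs exactly once as a difference. Use them as frequencies. For $h\not\equiv0\pmod q$,
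$$\Big|\sum_je^{2\pi i\omega_jh/q}\Big|^2=D-1,$$
so $\varrho^2\le1/D$.

Set $\delta=1/100$, and choose $\alpha$ so that $\tau=\delta^2D/2$. Since $2\log D\sim\ell$, the bracket in Lemma C.1 equals $(\sqrt2-0.2-1-o(1))\sqrt\ell$. This is at least $0.2\sqrt\ell$ for large $p$.

For Theorem 4.3, take $T=\lceil D^{1/a}\rceil$. Then $q\alpha^\kappa\asymp D^{2-\kappa(1/a-1)/2}$. The exponent is negative because $a<\kappa/(\kappa+4)$, so (8) holds. Lemma C.1 gives
$$\mathrm{OPT}_T\ge0.2\,T\alpha\sqrt\ell\asymp\sqrt{T^{1+a}\log T}.$$
At an arbitrary horizon $T$, (F6) bounds the contribution of block $n$ by $T_n^a\log(1+T/T_n)$. Since $T_n\ge2T_{n-1}$ and $0<a<1$, these contributions sum to $O(T^a)$.

For Corollary 4.2, let $f(x)=\alpha\sum_{i\le m}G_i(x^{(i)})$ on $\Lambda^m$, with independent copies $G_i$. The condition on $T$ ensures $m\alpha^2\le1$ and $\alpha^2/\sigma^2\le\delta$. Also, $\gamma_T\le m\tau/2\le n$.

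The regret is a sum over coordinates. For each coordinate, reveal the other copies and apply (9) and Lemma 4.2 with $J=1$. This gives
$$\mathrm{OPT}_T\ge0.2\,mT\alpha\sqrt{\log q}=10^{-3}\sigma\sqrt{nT\log N}.\qquad∎$$

## Appendix D. Proof of Theorem 4.4(ii)

We hide each block in a shallow valley that IRGP-UCB enters only when $\zeta_t$ is unusually large. It suffices to treat $u\in(u_0,1/2)$ and to prove $\mathrm{BCR}_T\ge c_1T^{1-u}$ infinitely often for some $c_1>0$. Since $u>u_0$, we can choose $\eta\in(0,1/5)$ with
$$1-2u<\lambda\big(2\kappa u(1-5\eta)^2-c\big).\tag{12}$$

**Step 1: the kernel.** Use the frequencies and amplitudes of Appendix C.2, now with
$$T=\lfloor\alpha^{-1/u}\rfloor,\qquad b=(1-5\eta)\sqrt{2d\ell}.$$
Then $b^2\sim2\kappa u(1-5\eta)^2\log T$.

Fix smooth 1-periodic functions $\chi,\psi$ of the first coordinate, with values in $[0,1]$. We require that $\chi=1$ on $[1/3,2/3]$, that $\psi=1$ wherever $\chi>0$, and that $\psi(0)=0$.

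Let $f^{(0)}$ be a constant $\xi_0\sim\mathcal N(0,1/2)$ plus an independent process with kernel $\frac{\eta_0^2}d\sum_i\cos2\pi(x_i-x_i')$. The small number $\eta_0$ is fixed in Step 2. With $F=f^{(n-1)}$, define
$$f^{(n)}(x)=\big(1-\alpha b\,\psi(Rx)\big)F(x)+\alpha\,\chi(Rx)\,G(Rx).$$
By the product rule and (10), $|||f^{(n)}-F|||\to0$ as $q\to\infty$. Choose the $q_n$ as in Appendix C.1, so that (11) holds for the limit $f$. Require also that $\sum_n\alpha_nb_n\le1/2$ and $\sum_n|||f^{(n)}-f^{(n-1)}|||\le\eta_0$.

The limit $f$ is a sum of the independent processes $f^{(0)}$ and $\alpha_n(\chi G_n)(R_n\,\cdot)$, each multiplied by a deterministic function with values in $[1/2,1]$. So $\gamma_T=O(\log^5T)$ as in Appendix C.2. For small $\eta_0$ we also have $k(x,x)\le1$.

For vectors $e,e'$ of equal norm and $h,h'\in[1/2,1]$, we have $\|he-h'e'\|^2\ge\|e-e'\|^2/4$. Applying this to the summand containing $f^{(0)}$ verifies Assumption 2.1(b). Thus $k\in\mathcal K_\nu$.

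**Step 2: an event of fixed probability.** Let $E_0$ be the event that all of the following hold:

- $\xi_0\in[1+\eta,1+2\eta]$;
- $\sup_n\|f^{(n)}-\xi_0\|_\infty\le\eta/2$;
- $|\mu_{t-1}(0)-f(0)|\le\eta/2$ for all $t>t_0$.

The second condition fails with probability at most $C\eta_0/\eta$.

For the third, let $\bar y$ be the average of the first $t_0$ observations, and put $W=|f(0)-\bar y|$. Then $\mathbb EW\le C\eta_0+\sigma/\sqrt{t_0}$. For $t>t_0$ we have $|\mu_{t-1}(0)-f(0)|\le W+\mathbb E_tW$. By the Markov and Doob inequalities, the third condition fails with probability at most $8\,\mathbb EW/\eta$.

We can therefore fix $\eta_0$ and $t_0$, independently of the blocks, so that $\Pr(E_0)\ge p_0>0$. On $E_0$ we have $1\le F\le1+3\eta$, and $\max V_t\ge\mu_{t-1}(0)\ge1$ for $t>t_0$.

**Step 3: exceptional iterations.** Call $t\le T$ *exceptional* if $t\le t_0$ or $\zeta_t^{1/2}>b-3$. Call it *ordinary* otherwise. By (12), the number $N_e$ of exceptional iterations satisfies
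$$\alpha^2\,\mathbb EN_e\le\alpha^2t_0+\alpha^2Te^{-\lambda((b-3)^2-s_T)}\to0.\tag{13}$$
Since $\alpha^2T\to\infty$, we have $N_e\le T/2$ with probability $1-o(1)$.

**Step 4: ordinary iterations avoid the block.** Put
$$H=\{x:\chi(Rx)>0\},\qquad Z=d\|\nabla^2F\|_\infty R^{-2}+2\|f-f^{(n)}\|_\infty.$$
Then $\|Z\|_{L^2}=O(\alpha/\ell^2)$.

For $x\in H$, let $x^-$ and $x^+$ be obtained by rounding the first coordinate down and up to $\mathbb Z/R$. At these two points, $f^{(n)}=F$. Let $\bar f(x)$ be the linear interpolation of $f(x^-)$ and $f(x^+)$. Then
$$f(x)=(1-\alpha b)\bar f(x)+\alpha\chi(Rx)G(Rx)+e(x),\qquad|e(x)|\le Z.$$

On linear functionals of the process, the map $X\mapsto\mathbb E_tX+\zeta_t^{1/2}\operatorname{sd}_t(X)$ is subadditive and positively homogeneous. Posterior standard deviations are at most prior ones. Hence, for $x\in H$,
$$V_t(x)\le(1-\alpha b)\max V_t+\alpha\big(\|\mathbb E_t\xi\|+\zeta_t^{1/2}\big)+\mathbb E_tZ+\zeta_t^{1/2}\|Z\|_{L^2},$$
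where $\xi$ is the coefficient vector of $G$. For large $q$ we have $b\|Z\|_{L^2}<\alpha$. If $t$ is ordinary and $x_t\in H$, then $V_t(x_t)=\max V_t$ forces
$$b\max V_t<b-2+\|\mathbb E_t\xi\|+\mathbb E_tZ/\alpha.\tag{14}$$

Let $t^\circ$ be the first such iteration, or $T$ if there is none. It is a stopping time for the filtration generated by $(\mathcal D_{t-1},\zeta_1,\dots,\zeta_t)$. Before $t^\circ$, at most $N_e$ queries lie in $H$. Only these observations depend on $\xi$, each through a vector of norm at most $\alpha$.

Even if all other summands were revealed, the trace of the covariance of $\xi$ would have fallen by at most $N_e\alpha^2/\sigma^2$. By the law of total variance and (13),
$$\mathbb E\|\mathbb E_{t^\circ}\xi\|^2\le\alpha^2\,\mathbb EN_e/\sigma^2\to0.$$
Doob's inequality also gives $\sup_t\mathbb E_tZ\le\alpha$ with probability $1-o(1)$.

Outside an event of probability $o(1)$, inequality (14) at $t^\circ$ therefore implies $\max V_{t^\circ}<1$. This is impossible on $E_0$. So with probability at least $p_0-o(1)$, the event $E_0$ holds and no ordinary iteration queries $H$.

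**Step 5: regret.** On $E_0$, every $x\notin H$ has $f^{(n)}(x)\le\max F$. By (9) and (F3), with probability $1-o(1)$,
$$\max_{\{\chi=1\}}G\ge(1-\eta)\sqrt{2d\ell}.$$
The cube of side $1/R$ around a maximizer of $F$ contains a point $x$ with $\chi(Rx)=1$ at which $G(Rx)$ attains this maximum. On $E_0$, the valley lowers $f^{(n)}(x)$ by at most
$$\alpha b(1+3\eta)\le\alpha(1-2\eta)\sqrt{2d\ell}.$$
Every query outside $H$ thus has regret at least $\eta\alpha\sqrt{2d\ell}-Z$. This exceeds $\alpha$ with probability $1-o(1)$.

Combining this with Steps 3 and 4,
$$\mathrm{BCR}_T\ge(p_0-o(1))\,\frac{T\alpha}2\ge\frac{p_0}4\,T^{1-u}$$
at $T=T_n$ for all large $n$. ∎

## Appendix E. Auxiliary Lemmas

Facts (F1)–(F4) can be found in Bogachev [1998] and Adler and Taylor [2007].

**(F1) Fernique.** If a measurable seminorm $N$ of a centered GP is almost surely finite, then $\mathbb Ee^{cN^2}<\infty$ for some $c>0$.

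**(F2) Cameron–Martin.** For $f\sim\mathcal{GP}(0,k)$, a point $c$ and a measurable $\Psi\ge0$,
$$\mathbb E\Psi(f)=\mathbb E\big[\Psi(f-k(c,\cdot))\,e^{f(c)-k(c,c)/2}\big].$$

**(F3) Gaussian concentration.** Let $Y$ be the supremum of an almost surely bounded, separable, centered GP with variances at most $v^2$. Then $\Pr(\pm(Y-\mathbb EY)>y)\le e^{-y^2/(2v^2)}$ for $y\ge0$.

**(F4) Sudakov–Fernique.** Consider $N$ jointly Gaussian standard normal variables with pairwise correlations at most $\varrho\in[0,1]$. Their expected maximum is at least $\sqrt{1-\varrho}$ times that of $N$ independent ones. The latter is $(1+o(1))\sqrt{2\log N}$.

**(F5) Bernstein.** A 1-periodic trigonometric polynomial $G$ of degree at most $q$ in each coordinate satisfies $\|\partial_jG\|_\infty\le2\pi q\|G\|_\infty$.

**(F6) Information gain.** The MIG is subadditive in the kernel, because $\det(I+A+B)\le\det(I+A)\det(I+B)$ for $A,B\succeq0$. A kernel with variances at most $\alpha^2$ has $\gamma_T\le T\alpha^2/(2\sigma^2)$. If its rank is at most $m$, concavity of the logarithm gives
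$$\gamma_T\le\frac m2\log\Big(1+\frac{T\alpha^2}{m\sigma^2}\Big).$$
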